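\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\LL}{LL}

\title{\bf Laws of large numbers for multiple samples with adaptive membership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A statistic computed from several samples can be strongly consistent along every fixed sequence of sample sizes, yet diverge when group membership depends on earlier outcomes. We determine exactly when this can happen for $U$-statistics. With $\xi$ samples, the strong law holds under every adaptive rule, for all kernels $h$ with a given distribution of $|h|$, if and only if $E|h|(\log\log|h|)^{\xi-1}<\infty$. For the weak law the exponent is $\xi-2$. We also find the exact order of the corresponding maximal inequality, and apply the results to stratified sampling.
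\end{abstract}

\section{Introduction}\label{intro}

Many statistics combine observations from different groups within a single term. The basic examples are the multi-sample $U$-statistics of \citet{Lehmann1951}, which average a kernel $h$ over all tuples drawn from $\xi$ samples. Their consistency depends on how the sample sizes arise. There are three natural regimes:
\begin{enumerate}
\item Membership is \emph{exogenous}. It may be deterministic or random, but it does not react to outcomes.
\item Membership is \emph{adaptive}. The group of the next unit may depend on the outcomes seen so far, as in inverse sampling, response-adaptive trials and bandit experiments.
\item Membership is \emph{unrestricted}. The sample sizes may depend on all outcomes, including future ones.
\end{enumerate}

\citet{Shin2026} develops a framework for the first regime and asks when limit theorems survive the passage to random sample sizes. For a single random index, that paper shows that almost sure convergence always survives. This settles statistics assembled from separate one-sample statistics, and \citet{Melfi2000} argue in the same way for adaptive allocation. In particular, when $\xi=1$ a first moment suffices in all three regimes \citep{Hoeffding1961,Berk1966}.

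With a vector of random indices, the same argument needs convergence as the sizes tend to infinity in an arbitrary manner. \citet{Sen1977} proved this under $E|h|(\log^+|h|)^{\xi-1}<\infty$. \citet{McConnell1987} gave necessary and sufficient conditions for kernels of order two, \citet{Gadidov2005} treated sizes of comparable order, and \citet{Manole2023} obtained two-sample bounds that hold at all pairs of sizes. These results make no use of the fact that an experimenter cannot see the future. As far as we know, Sen's condition is the weakest moment condition known to cover the second regime, and it was not known whether a first moment is enough there.

We show that the second regime has a threshold of its own. The exact conditions for the strong law are
\[
\underbrace{E|h|<\infty}_{\text{exogenous}},\qquad
\underbrace{E|h|(\log\log|h|)^{\xi-1}<\infty}_{\text{adaptive}},\qquad
\underbrace{E|h|(\log|h|)^{\xi-1}<\infty}_{\text{unrestricted}}.
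\]
The middle condition, in both directions, is our main result. Behind it is a finite-sample fact: within $n$ draws, an adaptive rule can with fixed probability inflate a nonnegative $U$-statistic by a factor of order $(\log\log n)^{\xi-1}$, and no more. The proofs are collected in Appendix \ref{proofs}.

\section{Framework}\label{framework}

We follow the notation of \citet{Shin2026}. The groups are indexed by $\Xi=\{1,\ldots,\xi\}$, and group $s$ has outcome distribution $P_s$ on a standard Borel space $M$. Unit $i$ has membership $S_i\in\Xi$ and outcome $Y_i\in M$. Put $N_n^s=\sum_{i\le n}I\{S_i=s\}$ and $N_n=(N_n^1,\ldots,N_n^\xi)$, and let $Y^s_{(j)}$ be the $j$th outcome from group $s$. Inequalities and maxima of vectors are coordinatewise, and $\LL x=\log\log(x\vee e^e)$.

\begin{assumption}\label{assumption}
The sequence $(Y_i,S_i)_{i\ge1}$ is adapted to a filtration $(\mathcal F_i)_{i\ge0}$ such that (a) the conditional distribution of $Y_i$ given $\mathcal F_{i-1}$ and $S_i$ is $P_{S_i}$, and (b) $N_n^s\to\infty$ a.s.\ for each $s\in\Xi$.
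\end{assumption}

An \emph{adaptive rule} is any membership mechanism satisfying this assumption. It is \emph{exogenous} if all the $S_i$ are $\mathcal F_0$-measurable. This covers the independent pairs $(Y_i,S_i)$ of \citet{Shin2026}, with $\mathcal F_i=\sigma(S_1,S_2,\ldots;Y_1,\ldots,Y_i)$. The following is a form of the optional skipping theorem of \citet{Doob1936}; see also \citet{Melfi2000}.

\begin{proposition}\label{fresh}
Under Assumption \ref{assumption}, for each $n\ge0$ the variables $Y^s_{(N_n^s+j)}$, $s\in\Xi$, $j\ge1$, are mutually independent, have distributions $P_s$, and are jointly independent of $\mathcal F_n$.
\end{proposition}

Taking $n=0$, the samples are always independent iid sequences. The regimes differ only in how the path $(N_n)$ is coupled to them. An \emph{unrestricted rule} is any random path that starts at $0$, raises one coordinate by one at each step, and tends to infinity in every coordinate.

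A \emph{kernel} of degree $r=(r_1,\ldots,r_\xi)\neq0$ is a measurable function $h:M^{r_1}\times\cdots\times M^{r_\xi}\to\mathbb R$. No symmetry is required. Group $s$ is \emph{active} if $r_s\ge1$, and $d$ denotes the number of active groups. The distribution and expectation of $h$ refer to $P_1^{r_1}\otimes\cdots\otimes P_\xi^{r_\xi}$. For $m\ge r$, a \emph{tuple} fills the $r_s$ arguments of each group $s$ with members of $Y^s_{(1)},\ldots,Y^s_{(m_s)}$ having distinct indices. The $U$-statistic $U_m(h)$ is the average of $h$ over all tuples. We set $U_m(h)=0$ if $m\not\ge r$.

Let $X\ge0$ be a random variable. We say that $X$ \emph{obeys the strong law} for a class of rules if $U_{N_n}(h)$ converges a.s.\ to a finite limit for all $P_1,\ldots,P_\xi$, all rules in the class, and all kernels with $|h|\overset{d}{=}X$. The weak law is defined likewise, with convergence in probability. The two extreme regimes are essentially known, and we record them for comparison.

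\begin{proposition}\label{extremes}
(a) $X$ obeys the strong law for exogenous rules if and only if $EX<\infty$.

(b) $X$ obeys the strong law for unrestricted rules if and only if $EX(\log^+X)^{\xi-1}<\infty$.
\end{proposition}

Part (a) rests on Doob's inequality $P(\sup_nU_{N_n}(h)\ge\lambda Eh)\le1/\lambda$ for $h\ge0$. A forward multiparameter martingale remains a martingale along an adaptive path \citep{Walsh1981}, so one might expect this inequality to persist. However, $U$-statistics are \emph{reverse} martingales, while the rule runs forward. The next theorem gives the correct replacement.

\begin{theorem}\label{maximal}
Fix $\xi$ and a degree $r$ with $d$ active groups. There are positive constants $c$, $C$ and $n_0$, depending only on $\xi$ and $r$, with the following properties.

(a) For every adaptive rule, every kernel $h\ge0$ and every $K\ge3$,
\[
P\Big(\sup_nU_{N_n}(h)>1\Big)\le C\,E\big[h\log^{d-1}(K+\log^+h)\big]+\frac CK.
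\]

(b) For $n\ge n_0$ and $\lambda\ge1$, put $\ell=\log\min\{n,\lambda\log n\}$. Then
\[
c\min\Big\{1,\frac{\ell^{d-1}}{\lambda}\Big\}\le\sup P\Big(\max_{t\le n}U_{N_t}(h)\ge\lambda\Big)\le C\min\Big\{1,\frac{\ell^{d-1}}{\lambda}\Big\},
\]
where the supremum is over all outcome distributions, adaptive rules and kernels $h\ge0$ with $Eh=1$.
\end{theorem}

We can now state the main result.

\begin{theorem}\label{strong}
$X$ obeys the strong law for adaptive rules if and only if $EX(\LL X)^{\xi-1}<\infty$. More precisely, let $1\le d\le\xi$.

(a) If $h$ has $d$ active groups and $E|h|(\LL|h|)^{d-1}<\infty$, then $U_{N_n}(h)\to Eh$ a.s.\ under every adaptive rule.

(b) Let each $P_s$ be uniform on $[0,1]$, and let $0<\delta\le1/2$. There is a single adaptive rule, satisfying $\min_sN_n^s\ge cn/(\log n)^\delta$ for some $c>0$ and all $n\ge2\xi$, with the following property. For every $X\ge0$ with $EX(\LL X)^{d-1}=\infty$, there is a kernel $h\overset{d}{=}X$, of degree $(2,1,\ldots,1)$ in the first $d$ groups, such that
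\[
\limsup_{n\to\infty}U_{N_n}(h)=\infty\quad\text{a.s.}
\]

(c) Let $d\ge2$, and let $\varphi:[0,\infty)\to[0,\infty)$ satisfy $\varphi(x)=o(x(\LL x)^{d-1})$ as $x\to\infty$. Under the same rule, this divergence also occurs for an integrable kernel $h\ge0$ of degree $(1,\ldots,1)$ in the first $d$ groups with $E\varphi(h)<\infty$.
\end{theorem}

The rule in (b) is repeated inverse sampling \citep{Haldane1945}: it draws from each group until a rare outcome appears or a cap is reached. So a first moment fails already for two samples, a kernel of two arguments and nearly balanced sizes.

The iterated logarithm arises as follows. A kernel value of size $x$ can disturb the average only while the number of tuples is within a power of $\log x$ of $x$. Earlier, such values have not appeared, and later they have averaged out up to terms of lower degree. An unrestricted rule can choose among about $(\log x)^{d-1}$ essentially different vectors of sample sizes with that many tuples. An adaptive rule enters the window at a stopping time, and it can double a sample only $O(\log\log x)$ times before leaving.

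At a fixed time $n$, the largest sample has size of order $n$. This lowers the exponent for convergence in probability by exactly one.

\begin{theorem}\label{weak}
Let $\xi\ge2$. Then $X$ obeys the weak law for adaptive rules if and only if $EX(\LL X)^{\xi-2}<\infty$. In that case the limit is $Eh$.
\end{theorem}

Since the exponent in Theorem \ref{strong}(a) does not grow with the degree, the result extends beyond $U$-statistics. Let all groups be active, and for $m\ge r$ let $T_m\ge0$ be a statistic of the first $m_s$ observations of each sample $s$. Regarding $T_m$ as a kernel of degree $m$, call the family \emph{convex} if $T_{m'}\le U_{m'}(T_m)$ whenever $r\le m\le m'$. By Jensen's inequality, this holds for any nonnegative functional of the $\xi$ empirical distributions that is convex in each of them separately. It also holds for the uniform error $\sup_{h\in\mathcal H}|U_m(h)-Eh|$ over a countable class of kernels with an integrable envelope.

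\begin{corollary}\label{convex}
Let $(T_m)$ be convex with $ET_r(\LL T_r)^{\xi-1}<\infty$. If $T_{(j,\ldots,j)}\to0$ in probability as $j\to\infty$, then $T_{N_n}\to0$ a.s.\ under every adaptive rule.
\end{corollary}

\section{Application to stratified sampling}\label{stratified}

Let the groups be strata with population proportions $\lambda^s>0$, so that the population distribution is $\bar P=\sum_s\lambda^sP_s$. Consider a parameter $\theta=\int h\,d\bar P^k$, where $h:M^k\to\mathbb R$. For $\mathbf s=(s_1,\ldots,s_k)\in\Xi^k$, let $h^{\mathbf s}$ be $h$ with its $i$th argument assigned to group $s_i$. Given estimators $\hat\lambda_n^s\in[0,1]$ of the proportions, the stratified estimator of $\theta$ is
\[
\hat\theta_n=\sum_{\mathbf s\in\Xi^k}\hat\lambda_n^{s_1}\cdots\hat\lambda_n^{s_k}\,U_{N_n}(h^{\mathbf s}).
\]

\begin{proposition}\label{cons}
Let $d=\min\{k,\xi\}$, and suppose that $\hat\lambda^s_n\to\lambda^s$ a.s.\ for each $s$.

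(a) If $\int|h|(\LL|h|)^{d-1}d\bar P^k<\infty$, then $\hat\theta_n\to\theta$ a.s.\ under every adaptive rule.

(b) Let $d\ge2$ and let $\varphi$ be as in Theorem \ref{strong}(c). There are stratum distributions, an adaptive rule and a function $h\ge0$ with $\int(h+\varphi(h))\,d\bar P^k<\infty$ for which $\limsup_n\hat\theta_n=\infty$ a.s.
\end{proposition}

For $k=1$, part (a) extends the almost sure statement in Proposition 3.1 of \citet{Shin2026} to adaptive membership, still under a first moment. Part (b) shows that, with two or more strata, $k=1$ is the only order for which a first moment is enough.

\section{Discussion}

Adaptive membership leaves the distribution of the samples unchanged, but it changes which multi-sample statistics are consistent. The three regimes separate only near a first moment, since any moment of order above one implies all three conditions. Some imbalance is also needed. If $\liminf_n\min_sN_n^s/n>0$ a.s., then Lemma \ref{basic} compares the path with the diagonal, and a first moment suffices. Theorem \ref{strong}(b) shows that an arbitrarily small power of $\log n$ already produces the worst case.

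Two questions are left open. Our constants depend on the degree, and we do not know whether they must. Also, if the degree is restricted to exactly $(1,\ldots,1)$, Theorem \ref{strong}(c) shows that the moment function cannot be replaced by one of smaller order, but it does not characterize the individual distributions for which the strong law holds.

\appendix
\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition \ref{fresh}]
Let $g_{s,j}\ge0$ be bounded functions with $\int g_{s,j}\,dP_s=1$, all but finitely many of them identically $1$. By Assumption \ref{assumption}(a),
\[
\prod_{i=n+1}^t g_{S_i,\,N_i^{S_i}-N_n^{S_i}}(Y_i),\qquad t\ge n,
\]
is a martingale. It is bounded because each index $(s,j)$ is used at most once. By Assumption \ref{assumption}(b), its limit is $\prod_{s,j}g_{s,j}(Y^s_{(N_n^s+j)})$. This product therefore has conditional mean $1$ given $\mathcal F_n$, which is the assertion.
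\end{proof}

In the upper bounds we omit the inactive coordinates of $m$, and suprema over $m$ are restricted to $m\ge r$. The constants $c,C>0$ may change from line to line. They depend only on $\xi$ and $r$, and in the counterexamples on $\delta$. Put
\[
q=\sum_sr_s,\qquad v(m)=\prod_sm_s^{r_s}.
\]
The number of tuples lies between $cv(m)$ and $v(m)$. Let $\mathcal J$ be the set of the $q$ arguments of $h$. For $J\subset\mathcal J$, let $h_J$ be the kernel obtained by integrating out the arguments outside $J$. Note that $U_m(h_J)$ is the same whether or not the unused arguments are retained. The top Hoeffding projection of $h$ is $\pi h=\sum_J(-1)^{q-|J|}h_J$. The next lemma collects standard facts.

\begin{lemma}\label{basic}
In (a)--(c), let $h\ge0$.

(a) For deterministic $r\le m(1)\le m(2)\le\cdots$ and $\lambda>0$, $P(\sup_jU_{m(j)}(h)>\lambda)\le Eh/\lambda$.

(b) If $r\le m\le m'\le2m$, then $U_m(h)\le CU_{m'}(h)$.

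(c) For $B\ge3$,
\[
P\Big(\sup_{v(m)\le B}U_m(h)>1\Big)\le C(\log B)^{d-1}Eh,\qquad E\sup_{v(m)\le B}U_m(h)\le C(\log B)^dEh.
\]

(d) If $Eh^2<\infty$ and $m^0\ge r$, then $E\sup_{m\ge m^0}U_m(\pi h)^2\le CEh^2/v(m^0)$. Moreover, $U_m(h)\to Eh$ a.s.\ as $\min_sm_s\to\infty$.
\end{lemma}

\begin{proof}
Let $E^s_j$ average over the permutations of the first $j$ observations of sample $s$. These operators are commuting conditional expectations, with $\sigma$-algebras decreasing in $j$, and $U_m=(\prod_sE^s_{m_s})U_{m^0}$ for $m\ge m^0$. So $U_{m(j)}(h)$ is a reverse martingale, and (a) is Doob's inequality.

For (b), every tuple for $m$ is a tuple for $m'$, and the numbers of tuples are comparable.

For (c), use (b) to round $m$ up to the grid $\{(r_s2^{l_s})_s:l_s=0,1,\ldots\}$. At most $C\log B$ values of each $l_s$ occur. The first bound follows by applying (a) on each grid line parallel to one fixed axis, and the second by summing expectations over the grid points.

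For (d), apply Doob's $L^2$ inequality once for each sample, as in \citet{Cairoli1970}. This gives the bound $4^dEU_{m^0}(\pi h)^2$. The values of $\pi h$ at two tuples are orthogonal unless the tuples use the same set of observations, and $E(\pi h)^2\le Eh^2$. The inequality follows. Applying it to each term of the Hoeffding decomposition $h-Eh=\sum_{J\ne\emptyset}\pi(h_J)$, where $h_J$ is a kernel in the arguments $J$, gives the convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{extremes}]
(a) By Proposition \ref{fresh}, an exogenous path is independent of the samples, so we may take it to be deterministic. Apply Lemma \ref{basic}(d) to $hI\{|h|\le B\}$ and Lemma \ref{basic}(a) to $|h|I\{|h|>B\}$, and let $B\to\infty$. If $EX=\infty$, a sample mean gives a counterexample.

(b) Sufficiency is the theorem of \citet{Sen1977}: if $E|h|(\log^+|h|)^{d-1}<\infty$, then $U_m(h)\to Eh$ a.s.\ as $\min_sm_s\to\infty$. For necessity we adapt the argument of \citet{Smythe1973}. Let each $P_s$ be uniform on $[0,1]$, let $Q$ be the quantile function of $X$, and put $h(y)=Q(y_1+\cdots+y_\xi\bmod1)$. The values of $h$ at distinct tuples are pairwise independent copies of $X$. If $EX(\log^+X)^{\xi-1}=\infty$, then
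\[
\sum_{m\ge(j,\ldots,j)}P(X>jm_1\cdots m_\xi)=\infty\qquad\text{for every }j.
\]
By the Borel--Cantelli lemma for pairwise independent events, a.s.\ for every $j$ there is $m\ge(j,\ldots,j)$ with $U_m(h)>j$. Choose an increasing sequence of such points and join them by unit steps.
\end{proof}

The next proof uses two ideas from harmonic analysis. One is to isolate a logarithmic number of critical scales for each level of a function, as in the $L\log\log L$ estimates of \citet{Seeger2004}. The other is to integrate a weak-type bound over a truncated range at the cost of a logarithm, as in \citet{Stein1969}.

\begin{proof}[Proof of Theorem \ref{maximal}(a)]
Call a random sequence $(Z_n)_{n\ge0}$ a \emph{non-anticipating path} if it has two properties.
\begin{itemize}
\item $Z_0=r$, each increment is zero or a coordinate unit vector, and all coordinates tend to infinity.
\item For each $n$, the observations beyond $Z_n$ form independent iid samples from the $P_s$, independent of $Z_0,\ldots,Z_n$ together with the observations up to $Z_n$.
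\end{itemize}
By Proposition \ref{fresh}, $N_n\vee r$ is such a path. It remains one conditionally on the entire samples of the inactive groups. We prove the inequality for $U^*(h)=\sup_nU_{Z_n}(h)$, for all non-anticipating paths, by induction on $q$. A path for $r$ becomes a path for any smaller degree when we delete the newly inactive coordinates and prefix deterministic steps. So the induction hypothesis applies to $U^*(h_J)$ for $\emptyset\ne J\ne\mathcal J$. The kernel $h_\emptyset=Eh$ is constant, and $P(U^*(h_\emptyset)>1)\le Eh$. We may assume that $Eh<\infty$.

Write $\psi(x)=x\log^{d-1}(K+\log^+x)$. Then $\psi(2x)\le C\psi(x)$ uniformly in $K\ge3$, so it suffices to bound $P(U^*(h)>4+2^q)$. The convex function $\Psi(x)=\int_0^x\psi(t)\,dt/t$ satisfies $\Psi(x)\le\psi(x)\le\Psi(2x)$. Jensen's inequality therefore gives
\begin{equation}\label{jensen}
E\psi(E(h\mid\mathcal G))\le CE\psi(h)\qquad\text{for every $\sigma$-algebra }\mathcal G.
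\end{equation}

\emph{Step 1: levels.} Put $\alpha=8q^2$, $L_k=K+k$, $b_{-1}=1$ and $b_k=b_{k-1}L_k^\alpha$ for $k\ge0$. Then
\begin{equation}\label{logb}
k\le\log b_k\le\log b_{k+2}\le CL_k^2 .
\end{equation}
Write $h=\sum_{k\ge0}h^{(k)}$, where $h^{(0)}=hI\{h\le b_1\}$ and $h^{(k)}=hI\{b_k<h\le b_{k+1}\}$ for $k\ge1$. Call $m$ \emph{early} for $k$ if $k\ge1$ and $v(m)\le b_{k-1}L_k^{\alpha/2}$, \emph{late} for $k$ if $v(m)\ge b_{k+2}$, and \emph{critical} for $k$ otherwise. A critical $m$ satisfies $b_{k-1}\le v(m)<b_{k+2}$, so each $m$ is critical for at most three values of $k$.

\emph{Step 2: early sizes.} If $m$ is early for $k$ and $U_m(h^{(k)})>0$, then $U_m(h^{(k)})\ge b_k/v(m)\ge L_k^{\alpha/2}$. By Markov's inequality, Lemma \ref{basic}(c) and \eqref{logb},
\begin{equation}\label{early}
P\big(U_m(h^{(k)})>0\text{ for some $m$ early for $k$}\big)\le CL_k^{2d-\alpha/2}Eh^{(k)}\le CEh^{(k)}.
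\end{equation}

\emph{Step 3: late sizes.} Let $R_k$ be the supremum of $|U_m(\pi h^{(k)})|$ over all $m$ late for $k$. Each such $m$ dominates a point $m^0$ of the grid $\{(r_s2^{l_s})_s\}$ with $2^{-q}b_{k+2}\le v(m^0)\le b_{k+2}$. To find it, round $m$ down to the grid and halve coordinates one at a time as needed, noting that $v(r)\le q^q\le b_2$. There are at most $CL_k^{2d}$ such grid points. Since $h^{(k)}\le b_{k+1}$, Lemma \ref{basic}(d) gives
\[
ER_k^2\le CL_k^{2d}\,\frac{b_{k+1}}{b_{k+2}}\,Eh^{(k)}\le CL_k^{-2}Eh^{(k)}.
\]
By the Minkowski and Cauchy--Schwarz inequalities,
\begin{equation}\label{late}
P\Big(\sum_kR_k>1\Big)\le C\Big(\sum_kL_k^{-1}(Eh^{(k)})^{1/2}\Big)^2\le CEh.
\end{equation}

\emph{Step 4: critical sizes.} Fix $k$, and write $g=h^{(k)}$ and $L=L_k$. We claim that
\begin{equation}\label{critical}
P\big(U_{Z_n}(g)>1\text{ for some $n$ with $Z_n$ critical for $k$}\big)\le C(\log L)^{d-1}Eg+CL^{-2}.
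\end{equation}
For $k=0$ this follows from Lemma \ref{basic}(c), since $\log b_2\le C\log K$.

For $k\ge1$, let $\tau$ be the first $n$ with $v(Z_n)\ge b_{k-1}$, and put $\nu=Z_\tau$. Then $b_{k-1}\le v(\nu)\le Cb_{k-1}$. Call the observations up to $\nu$ \emph{old} and the others \emph{new}. Let $\mathcal G$ be generated by $\nu$ and the old observations. Decomposing over the value of $\tau$ shows that the new observations form independent iid samples, independent of $\mathcal G$.

If $Z_n$ is critical, then $Z_n\ge\nu$. Round it up to a point $m(l)=(\nu_s2^{l_s})_s$ with $Z_n\le m(l)\le2Z_n$. Since $cL^{\alpha/2}\le v(Z_n)/v(\nu)\le(L+2)^{3\alpha}$, the integers $l_s\ge0$ satisfy
\begin{equation}\label{window}
\max_sl_s\le C\log L,\qquad 2^{-\sum_sl_s}\le CL^{-\alpha/(2q)}\le CL^{-4d}.
\end{equation}
Let $\mathcal L$ be the deterministic set of $l$ satisfying \eqref{window}. By Lemma \ref{basic}(b), it is enough to bound $P(\max_{l\in\mathcal L}U_{m(l)}(g)>c)$.

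Classify tuples by the set $J$ of arguments that are filled with old observations. This gives
\[
U_{m(l)}(g)=\sum_{J\subset\mathcal J}w_{J,l}V_{J,l},
\]
where $w_{J,l}$ is the fraction of tuples of type $J$ and $V_{J,l}$ is the average of $g$ over them, taken to be zero if there are none. Let $D$ be the set of groups with an argument in $J$. Each argument of group $s$ is old in a fraction $2^{-l_s}$ of the tuples, independently across groups. Hence
\begin{equation}\label{weight}
w_{J,l}\le2^{-\sum_{s\in D}l_s}.
\end{equation}
Given $\mathcal G$, and provided tuples of type $J$ exist, $V_{J,l}$ is a $U$-statistic of the new observations with sample sizes $m(l)-\nu$. Its kernel is $g$ averaged over the old observations in the arguments $J$. This kernel does not depend on $l$, and its conditional mean is $U_\nu(g_J)$. It remains to bound $p_J=P(\max_{l\in\mathcal L}w_{J,l}V_{J,l}>c)$ for each $J$.

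Suppose first that $|D|=d$. Then \eqref{window} and \eqref{weight} give $w_{J,l}\le CL^{-4d}$. Lemma \ref{basic}(c) and \eqref{logb} give $EU_\nu(g_J)\le CL^{2d}Eg$. By Markov's inequality,
\[
p_J\le C(\log L)^dL^{-4d}L^{2d}Eg\le CEg.
\]

Now suppose that $d'=|D|<d$, and choose an active group $s_0\notin D$. The bound \eqref{weight} does not involve $l_{s_0}$. Conditionally on $\mathcal G$, apply Lemma \ref{basic}(a) along each line on which only $l_{s_0}$ varies, and sum over the lines. The sums over $l_s$, $s\in D$, are geometric. Each of the remaining $d-1-d'$ coordinates takes at most $C\log L$ values. Therefore
\[
p_J\le E\min\{1,U_\nu(f)\}\le E\min\{1,U^*(f)\},\qquad\text{where } f=C(\log L)^{d-1-d'}g_J.
\]
If $d'=0$, then $f$ is constant and $p_J\le C(\log L)^{d-1}Eg$. If $d'\ge1$, then $f$ has $d'$ active groups and fewer than $q$ arguments. By \eqref{logb}, $\log^+(f/t)\le CL^2$ for $t\ge L^{-2}$. The induction hypothesis, applied to $f/t$ with $L^2$ in place of $K$, yields
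\begin{align*}
p_J&\le L^{-2}+\int_{L^{-2}}^1P(U^*(f)>t)\,dt\\
&\le CL^{-2}+C(\log L)^{d'-1}Ef\int_{L^{-2}}^1\frac{dt}t
\le CL^{-2}+C(\log L)^{d-1}Eg.
\end{align*}
This proves \eqref{critical}.

\emph{Step 5: conclusion.} By \eqref{logb}, $L_k\le K+\log^+h$ wherever $h^{(k)}>0$. Also $\sum_kL_k^{-2}\le C/K$. So the union over $k$ of the events in \eqref{early} and \eqref{critical}, together with the event in \eqref{late}, has probability at most $CE\psi(h)+C/K$.

Work outside this union and fix $n$. Levels for which $Z_n$ is early contribute nothing to $U_{Z_n}(h)$. Levels for which it is critical contribute at most $3$ in total. If $Z_n$ is late for $k$, the definition of $\pi$ gives
\[
U_{Z_n}(h^{(k)})\le R_k+\sum_{J\ne\mathcal J}U_{Z_n}\big(h^{(k)}_J\big).
\]
Summing over $k$, we obtain $U^*(h)\le4+\sum_{J\ne\mathcal J}U^*(h_J)$. By the induction hypothesis and \eqref{jensen}, $P(U^*(h_J)>1)\le CE\psi(h)+C/K$ for each $J\ne\mathcal J$. This completes the induction. When $q=1$, only constant kernels of lower degree occur, so the same argument proves the base case.
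\end{proof}

All the lower bounds use the following construction. Let each $P_s$ be uniform on $[0,1]$, let the active groups be $1,\ldots,d$, and write $|G|$ for Lebesgue measure. Suppose that every group has $a\ge1$ observations. For an integer $w\ge1$, put
\[
b=a2^w,\qquad A=(1/b,2/b],\qquad V=2^{1-w}b^d.
\]
A \emph{stage of width $w$} proceeds as follows. For $s=1,\ldots,d$ in turn, draw from group $s$ until a new outcome falls in $A$ or the group has $b$ observations. Let $m_1,\ldots,m_d$ be the sizes at the end of these searches. Then bring all $\xi$ groups up to size $b$. In a sequence of stages, the intervals $A$ are disjoint.

\begin{lemma}\label{stage}
For measurable $G\subset A^d$, say that the stage \emph{finds} $G$ if
\[
m_1\cdots m_d\le V\quad\text{and}\quad\big(Y^1_{(m_1)},\ldots,Y^d_{(m_d)}\big)\in G.
\]
This event has probability at least $cw^{d-1}V|G|$. Such events are independent across stages.
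\end{lemma}

\begin{proof}
For an integer vector $t\in(a,b]^d$, the probability that $m=t$ and the last outcomes lie in $G$ is $|G|\prod_s(1-1/b)^{t_s-a-1}\ge e^{-d}|G|$. Let $i_1,\ldots,i_d\ge0$ be integers with sum $w-1$. The box $\prod_s(b2^{-i_s-1},b2^{-i_s}]$ lies in $(a,b]^d$ and contains $2^{-d}V$ integer vectors, each with product at most $V$. There are at least $w^{d-1}/(d-1)!$ such boxes, and they are disjoint. This proves the bound. The event depends only on the $Y^s_{(j)}$ with $a<j\le b$, which gives independence.
\end{proof}

By comparison, fixed sizes with product at most $V$ produce a tuple in $G$ with probability at most $V|G|$.

\begin{proof}[Proof of Theorem \ref{maximal}(b)]
We begin with the upper bound. The probability that $h>\lambda n^q$ at some tuple from the first $n$ observations of each sample is at most $1/\lambda$. Apply part (a) to $(2h/\lambda)I\{h\le\lambda n^q\}$ with $K=\lambda+3$. This gives the bound $C\lambda^{-1}\log^{d-1}(\lambda\log n)$. Lemma \ref{basic}(c) with $B=n^q$ gives the bound $C\lambda^{-1}(\log n)^{d-1}$. Take the smaller of the two.

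For the lower bound, put
\[
w=\lceil\ell/2\rceil,\qquad T=\Big\lfloor\frac1w\log_2\frac n{\xi q}\Big\rfloor.
\]
We have $\log\log n\le\ell\le\log n$. So if $n_0$ is large, then $T\ge(\log n)/(2\ell)$ and $\lambda T\ge e^\ell/(2\ell)\ge2^w$. Draw $q$ observations from each group, run $T$ stages of width $w$, and continue in rotation. The stages end by time $\xi q2^{wT}\le n$.

Let $A_k$ and $V_k$ refer to stage $k$. Since $\lambda T\ge2^w$, there is $G_k\subset A_k^d$ with $|G_k|=1/(\lambda TV_k)$. Let $h$ depend only on the first argument of each active group, and let it equal $\lambda V_k$ on $G_k$ and $0$ outside these sets. Then $Eh=1$. If stage $k$ finds $G_k$, the $U$-statistic is at least $\lambda$ at the end of its searches. By Lemma \ref{stage}, this happens for some $k$ with probability at least $1-\exp(-cw^{d-1}/\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{strong}]
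The equivalence follows from (a), and from (b) with $d=\xi$.

(a) By Lemma \ref{basic}(d), the result holds for $hI\{|h|\le B\}$. Put $g_B=|h|I\{|h|>B\}$. For $\eta>0$ and $K\ge3$, Theorem \ref{maximal}(a) and dominated convergence give
\[
\limsup_{B\to\infty}P\Big(\sup_nU_{N_n}(g_B)>\eta\Big)\le C/K.
\]
Since $K$ is arbitrary and $Eg_B\to0$, it follows that $P(\limsup_n|U_{N_n}(h)-Eh|>2\eta)=0$.

(b) \emph{The rule.} Draw two observations from each group. Then run stages $k=1,2,\ldots$ of widths $w_k=\lceil\delta\log_2(k+1)\rceil$, with parameters $a_k,b_k,A_k,V_k$. During stage $k$, all sizes lie in $[a_k,b_k]$ and $n\ge a_k\ge2^k$. Since $b_k/a_k\le2(k+1)^\delta$, the stated bound on $\min_sN_n^s$ holds.

Put $\gamma=1+1/(4d)$ and $B_j=\exp(\gamma^j)$. Group the stages into blocks $\mathcal K_j=\{k:B_j\le b_k<B_{j+1}\}$, and let $T_j$ be the number of stages in $\mathcal K_j$. If $a_k<B_{j+1}$, then $k\le C\gamma^j$, so $2^{w_k}\le C\gamma^{j/2}$ and $w_k\le Cj$. Hence $T_j\ge c\gamma^j/j$ for large $j$. Since $k>T_{j-1}$ for $k\in\mathcal K_j$, we obtain, for large $j$,
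\begin{equation}\label{blocks}
w_k\ge cj\quad\text{and}\quad2^{w_k}\le T_j\qquad(k\in\mathcal K_j).
\end{equation}

\emph{The sets.} Let $\varepsilon_j\in[0,1]$, $j\ge j_0$, satisfy $\sum_jj^{d-1}\varepsilon_j=\infty$, where $j_0$ is large. Choose $1\le\lambda_j\le j$ tending to infinity so slowly that $\sum_jj^{d-1}\varepsilon_j/\lambda_j=\infty$. By \eqref{blocks}, for each $k\in\mathcal K_j$ there is $G_k\subset A_k^d$ with
\[
|G_k|=\frac{\varepsilon_j}{\lambda_jT_jV_k}.
\]
By Lemma \ref{stage}, stage $k$ finds $G_k$ with probability at least $cj^{d-1}\varepsilon_j/(\lambda_jT_j)$. These events are independent and their probabilities have infinite sum. Therefore
\begin{equation}\label{often}
\text{a.s., stage $k$ finds $G_k$ for infinitely many $k$.}
\end{equation}

\emph{The kernel.} If $EX=\infty$, a kernel depending on one argument suffices, so assume that $EX<\infty$. Put $\kappa=d+1/2$, $I_j=[B_j^\kappa,B_{j+1}^\kappa)$ and $\varepsilon_j=E[XI\{X\in I_j\}]$. Then $\varepsilon_j\to0$. Since $\LL x\le Cj$ on $I_j$, we have $\sum_jj^{d-1}\varepsilon_j=\infty$. Take $\lambda_j$ and $G_k$ as above, ignoring blocks with $\varepsilon_j=0$. For $k\in\mathcal K_j$ and $j\ge j_0$, set
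\[
p_k=\frac{\lambda_jV_k}{E(X\mid X\in I_j)}\le jB_j^{\gamma d-\kappa}=jB_j^{-1/4}\le1.
\]
Let $\zeta_k:[0,1]\to[0,B_{j+1}^\kappa]$ vanish outside $(0,p_k)$ and have, on that interval, the conditional distribution of $X$ given $X\in I_j$. Then $\int\zeta_k=\lambda_jV_k$.

Write $y=(y_1,\ldots,y_d)$ for one argument from each active group, and $z$ for the second argument from group $1$. Define $h(y,z)=\zeta_k(z)$ on $G_k\times(0,p_k)$. These sets are disjoint, and for $k\in\mathcal K_j$ they have measure $p_k|G_k|=P(X\in I_j)/T_j$. On their union, $h$ therefore reproduces exactly the part of the distribution of $X$ on $[B_{j_0}^\kappa,\infty)$. Define $h\ge0$ on the complement so as to reproduce the remaining part. Then $h\overset d=X$.

\emph{Divergence.} Averages of iid variables form a reverse martingale, so Kolmogorov's maximal inequality gives
\[
P\Big(\inf_{t\ge a_k}\frac1t\sum_{i\le t}\zeta_k(Y^1_{(i)})<\frac{\lambda_jV_k}2\Big)
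\le\frac{4B_{j+1}^\kappa}{a_k\lambda_jV_k}
\le2\cdot4^{w_k}b_k^{\gamma\kappa-d-1}
\le8(k+1)2^{-k/8}.
\]
Here we used $B_{j+1}\le b_k^\gamma$, $\gamma\kappa\le d+7/8$ and $b_k\ge2^k$. So a.s.\ only finitely many of these events occur. In any other stage $k\in\mathcal K_j$ that finds $G_k$, we have $m_1-1\ge a_k$, and at the end of the searches
\[
U_m(h)\ge\frac1{m_1\cdots m_d}\cdot\frac1{m_1-1}\sum_{i<m_1}\zeta_k(Y^1_{(i)})\ge\frac{\lambda_j}2.
\]
Since $\lambda_j\to\infty$, the result follows from \eqref{often}.

(c) Let $\eta_j$ be the supremum of $\varphi(x)/(x(\LL x)^{d-1})$ over $x\ge\min_{k\in\mathcal K_j}V_k$, so that $\eta_j\to0$. Choose an infinite set $\mathcal S$ of integers $j\ge j_0$ with $\sum_{j\in\mathcal S}(\eta_j+j^{1-d})<\infty$. Put $\varepsilon_j=j^{1-d}I\{j\in\mathcal S\}$, and take $\lambda_j$ and $G_k$ as in (b). Let $h=\lambda_jV_k$ on $G_k$ for $k\in\mathcal K_j$, and $h=0$ elsewhere. Then $Eh=\sum_j\varepsilon_j<\infty$. Since $\LL(\lambda_jV_k)\le Cj$,
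\[
E\varphi(h)\le\varphi(0)+C\sum_{j\in\mathcal S}\eta_j<\infty.
\]
Whenever stage $k\in\mathcal K_j$ finds $G_k$, we have $U_m(h)\ge\lambda_j$. Now apply \eqref{often}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weak}]
Suppose that $E|h|(\LL|h|)^{\xi-2}<\infty$. If $d<\xi$, Theorem \ref{strong}(a) applies, so let $d=\xi$. As in the proof of that result, it suffices to show that $\limsup_nP(U_{N_n}(g_B)>\eta)\to0$ as $B\to\infty$, for each $\eta>0$.

At time $n$, some group $s$ has $N_n^s\ge n/\xi$. Fix $s$. Let $\bar g$ be the random kernel with $\xi-1$ active groups obtained by averaging the group-$s$ arguments of $g_B$ over the first $n$ observations of sample $s$. Repeated use of Lemma \ref{basic}(b) gives $U_{N_n}(g_B)\le CU_{N_n}(\bar g)$ on $\{N^s_n\ge n/\xi\}$. Conditionally on sample $s$, the kernel $\bar g$ is fixed and the other coordinates of $N_t\vee r$, $t\ge0$, form a non-anticipating path. The inequality of Theorem \ref{maximal}(a) was proved for all such paths. Applying it, then using \eqref{jensen} and summing over $s$, we obtain
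\[
P(U_{N_n}(g_B)>\eta)\le C\,E\Big[\frac{g_B}\eta\log^{\xi-2}\Big(K+\log^+\frac{g_B}\eta\Big)\Big]+\frac CK.
\]
The right side does not depend on $n$. Let $B\to\infty$ and then $K\to\infty$.

Conversely, suppose that $EX(\LL X)^{\xi-2}=\infty$. Theorem \ref{strong}(b) gives a rule on the first $\xi-1$ groups and a kernel $h\overset d=X$ whose $U$-statistic is a.s.\ unbounded. Let $\tau_0=0$, and let $\tau_j$ be the first step after $\tau_{j-1}$ at which this statistic exceeds $j$. After step $\tau_j$, pause the rule and draw from group $\xi$ at least once, continuing until the total sample size is at least $n_j$. The time at which the $j$th pause begins is a.s.\ finite, and its distribution depends only on $n_1,\ldots,n_{j-1}$. We can therefore choose deterministic $n_1<n_2<\cdots$ such that the $j$th pause begins by time $n_j$ with probability at least $1-1/j$. The resulting rule is adaptive, and $P(U_{N_{n_j}}(h)>j)\ge1-1/j$.
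\end{proof}

\begin{proof}[Proof of Corollary \ref{convex}]
We have $0\le T_m\le U_m(T_r)$, and $U_m(T_r)$ is a conditional expectation of $T_r$. So the $T_m$ are uniformly integrable, and $ET_{(j,\ldots,j)}\to0$. By \eqref{jensen}, each $T_m$ satisfies the moment condition of Theorem \ref{strong}(a). Hence for every fixed $m\ge r$,
\[
\limsup_nT_{N_n}\le\lim_nU_{N_n}(T_m)=ET_m\quad\text{a.s.}
\]
Take $m=(j,\ldots,j)$ and let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cons}]
(a) Each $h^{\mathbf s}$ has at most $d$ active groups. It inherits the moment condition because all the $\lambda^s$ are positive. Apply Theorem \ref{strong}(a) to each term, and use $\theta=\sum_{\mathbf s}\lambda^{s_1}\cdots\lambda^{s_k}Eh^{\mathbf s}$.

(b) Let $P_s$ be uniform on $[0,1]\times\{s\}$. Take the rule and the kernel $h_0$ of Theorem \ref{strong}(c), and put
\[
h\big((y_1,s_1),\ldots,(y_k,s_k)\big)=h_0(y_1,\ldots,y_d)\,I\{s_i=i\text{ for all }i\le d\}.
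\]
This function has the required moments. If $\mathbf s$ begins with $1,\ldots,d$, then $U_{N_n}(h^{\mathbf s})=U_{N_n}(h_0)$ for all large $n$, and the weight of this term has a positive limit. All the other terms of $\hat\theta_n$ are nonnegative.
\end{proof}

\end{document}
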